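# Bilevel road pricing from toll counts at two demand levels: optimality conditions and global approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study second best road pricing when the network, the O-D matrix and the link costs are unknown, and only equilibrium counts at the toll stations are observed. Users share one value of time, and link costs are separable, continuous and nondecreasing, with elasticity at most $p$. We show that exact counts at the full demand and at a demand reduced uniformly by a fraction $\delta$ determine tolls within a factor $1+p\delta/2+O(\delta^2)$ of the global optimum. The constant $p/2$ is best possible. The proof rests on a one level approximation by a difference of two optimal value functions. It needs no constraint qualification or uniqueness of equilibria, and it leads to optimality conditions stated in counts alone. For a fixed number $k\ge2$ of bounded tolls and a known bound on revenue relative to optimal cost, $O(\varepsilon^{-k}\log^3(1/\varepsilon))$ experiments give a $(1+\varepsilon)$-optimal toll, whatever the size of the network. The exponent $k$ cannot be lowered even if total travel time is observed. With deterministic route choice, fixed demand and polynomial costs with nonnegative coefficients, polynomially many experiments suffice when every link can be tolled or subsidized.

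**Keywords** Bilevel programming · Road pricing · O-D matrix · Optimal value function · Optimality conditions · Trial-and-error pricing

## 1 Introduction

Dempe and Zemkoho (2012) treat two bilevel problems through the optimal value function of traffic assignment. The first is road pricing, for which they seek implementable optimality conditions under weak assumptions. The second is the estimation of the origin-destination (O-D) matrix, which the first problem takes as input. The value function depends on the tolls in one case and on the demand in the other.

We let it depend on both. If one compares a proportional cut in the tolls with the same cut in the demand, the difference between the two optimal values approximates the authority's objective, with a relative error independent of the network. The derivatives of this difference are counts at the toll stations. The pricing problem can therefore be solved approximately without estimating either the O-D matrix or the link costs.

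We first present the model and review earlier approaches. The approximation is proved in Sect. 2, optimality conditions follow in Sect. 3, and global solution methods are given in Sect. 4.

Let $\mathscr G=(\mathscr N,\mathscr A)$ be a network with $m$ links. Each O-D pair $w$ has a demand $d_w>0$ and a finite nonempty set of routes $\mathscr P_w$. With $\Lambda$ and $\Delta$ denoting the O-D-route and link-route incidence matrices, the feasible route and link flows are
$$Q=\{q\ge0\mid \Lambda q=d\},\qquad V=\Delta Q .$$
We write $v=\Delta q$. There are $k$ toll stations with *counts* $x=Eq$, where $E$ is a nonnegative matrix. For link tolls, $E$ consists of rows of $\Delta$. The set $\Gamma\subseteq\mathbb R^k$ of feasible tolls is closed and convex and contains $0$. All users have the same value of time, so tolls and travel times are expressed in one unit.

Throughout, each link cost $t_a$ is continuous, nonnegative and nondecreasing, and for some $p\ge0$,
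$$t_a(\lambda s)\ge\lambda^p\,t_a(s)\qquad(s\ge0,\ 0<\lambda\le1).\tag{1.1}$$
For piecewise smooth costs this means $s\,t_a'(s)\le p\,t_a(s)$. Polynomials of degree at most $p$ with nonnegative coefficients qualify. In particular, so do constant costs and the usual BPR costs ($p=4$). Put
$$B(v)=\sum_{a\in\mathscr A}\int_0^{v_a}t_a(s)\,ds,\qquad F(q)=v^\top t(v)+U(q),$$
where $U:Q\to\mathbb R_+$ is continuous and convex. The choice $U=0$ gives Wardrop's model, and $F$ is then the total travel time. Logit route choice corresponds to
$$U(q)=\vartheta\sum_w\sum_{r\in\mathscr P_w}q_r\ln\big(|\mathscr P_w|\,q_r/d_w\big),\qquad\vartheta>0.\tag{1.2}$$
For elastic demand, each pair receives an empty route and $U$ is the benefit forgone by those who take it.

At *demand level* $\lambda\in(0,1]$, a fraction $\lambda$ of every group of users is present. Rationing by a lottery on licence plates is one way to approach this without knowing $d$. Route flows are then $\lambda q$ with $q\in Q$, and the assignment problem of Beckmann et al. (1956) is to
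$$\text{minimize } f(q,\tau,\lambda):=B(\lambda\Delta q)+\lambda U(q)+\lambda\tau^\top Eq\quad\text{subject to } q\in Q.\tag{1.3}$$
Let $\varphi(\tau,\lambda)$ be its optimal value and $S(\tau,\lambda)$ its solution set. The set $X(\tau,\lambda)=ES(\tau,\lambda)$ contains the equilibrium counts divided by $\lambda$. The authority's problem is to
$$\text{minimize } F(q)\quad\text{subject to }\tau\in\Gamma,\ q\in S(\tau,1),\tag{1.4}$$
and $F^*$ denotes its optimal value. A toll $\tau\in\Gamma$ is called *$c$-optimal* if $F(q)\le cF^*$ for **every** $q\in S(\tau,1)$. In an *experiment*, the authority chooses $(\tau,\lambda)$ and is told an arbitrary element of $X(\tau,\lambda)$.

Three lines of earlier work are relevant.

*The optimal value approach* (Outrata 1990; Ye and Zhu 1995) replaces the equilibrium constraint by $f\le\varphi$. The conditions of Dempe and Zemkoho (2012) rest on partial calmness, that is, on exactness of the penalty $\mu(f-\varphi)$. This is restrictive (Henrion and Surowiec 2011). For example, take unit demand on two parallel links with costs $v_1$ and $1$, and a toll in $[0,1/4]$ on the first. At the optimal toll, $f-\varphi=\frac12(v_1-\frac34)^2$, whereas $F$ has slope $\frac12$ at $v_1=\frac34$, so no penalty parameter is exact. Estimates for the inexact penalty are known under growth or error bound conditions, with problem dependent constants (Shen and Chen 2023; Kwon et al. 2024).

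*Trial-and-error pricing* dispenses with the demand functions but uses the link costs (Sandholm 2002; Yang et al. 2004; Han and Yang 2009). The method of Yang et al. (2010) needs neither, but its goal is to keep flows below prescribed targets. Second best rules for general networks use the full model (Verhoef 2002).

*Query models* were introduced by Bhaskar et al. (2014), who enforce a given target flow without knowing the costs. Barman et al. (2015) proved that equilibrium flows do not determine optimal tolls, even on two parallel links. They and Roth et al. (2016) overcome this by observing total travel time as well, with all links tollable and the network and demand known.

We show that a second demand level can replace the observation of travel time, for any set of toll stations. To our knowledge, this gives the first procedure that approaches the global second best optimum from counts alone. The main results are Theorem 2.1 on the accuracy and Theorem 4.1 on the number of experiments. Theorems 2.2 and 4.2 give the corresponding lower bounds.

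## 2 The optimal value function at two demand levels

The function $\varphi(\cdot,\lambda)$ is a minimum of affine functions, and $S(\tau,\lambda)$ is compact and convex. By Danskin's theorem, $\varphi(\cdot,\lambda)$ is concave with superdifferential
$$\partial_\tau\varphi(\tau,\lambda)=\lambda X(\tau,\lambda).\tag{2.1}$$
Hence $\varphi(\tau,\lambda)-\varphi(0,\lambda)=\lambda\int_0^1\tau^\top x(s)\,ds$ for any selection $x(s)\in X(s\tau,\lambda)$.

For $\rho\in(0,1)$ define
$$P_\rho(\tau)=\frac{\varphi(\rho\tau,1)-\varphi(\tau,\rho)}{1-\rho},\qquad \beta_\rho=\frac{(p+1)(1-\rho)}{1-\rho^{p+1}} .$$
Since $1/\beta_\rho$ is the mean of $s^p$ over $[\rho,1]$, we have $1\le\beta_\rho\le\rho^{-p}$ and $\beta_\rho=1+\frac p2(1-\rho)+O((1-\rho)^2)$.

Comparisons between two demand levels go back to Roughgarden and Tardos (2002). It is also classical that the derivative of $\varphi$ with respect to demand is the equilibrium cost; see Cominetti et al. (2024). The next result provides a two-sided finite difference bound that holds uniformly in the tolls.

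**Theorem 2.1** (Two-sided bound for the authority's cost) *For all $\tau\in\mathbb R^k$, $\rho\in(0,1)$, $q\in S(\rho\tau,1)$ and $\bar q\in S(\tau,1)$,*
$$\beta_\rho^{-1}F(q)\le P_\rho(\tau)\le F(\bar q).$$

*Proof* Let
$$G(q)=\frac{B(v)-B(\rho v)}{1-\rho}+U(q)=\frac1{1-\rho}\int_\rho^1v^\top t(sv)\,ds+U(q).$$
Monotonicity of $t$, condition (1.1) and $U\ge0$ give
$$\beta_\rho^{-1}F\le G\le F\quad\text{on }Q.\tag{2.2}$$
The toll terms cancel in the identity
$$f(\cdot,\rho\tau,1)-f(\cdot,\tau,\rho)=(1-\rho)G.\tag{2.3}$$
Evaluating it at a minimizer of either term yields
$$G(q)\le P_\rho(\tau)\le G(q')\qquad\text{for }q\in S(\rho\tau,1),\ q'\in S(\tau,\rho).\tag{2.4}$$
Together with (2.2), this proves the first inequality.

For the second, let $\bar v=\Delta\bar q$ and $\bar R=\tau^\top E\bar q$. Optimality of $\bar q$ in (1.3) means that
$$t(\bar v)^\top\Delta q'+U(q')+\tau^\top Eq'\ge F(\bar q)+\bar R\qquad(q'\in Q).$$
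By convexity, $B(\lambda\Delta q')\ge B(\bar v)+t(\bar v)^\top(\lambda\Delta q'-\bar v)$. Therefore
$$\varphi(\tau,\lambda)\ge B(\bar v)-\bar v^\top t(\bar v)+\lambda\big(F(\bar q)+\bar R\big).$$
Also $\varphi(\rho\tau,1)\le B(\bar v)+U(\bar q)+\rho\bar R$. Subtraction gives
$$\varphi(\rho\tau,1)-\varphi(\tau,\lambda)\le(1-\lambda)F(\bar q)+(\rho-\lambda)\bar R,\tag{2.5}$$
and we take $\lambda=\rho$. □

**Corollary 2.1** (One level approximation) *The counts at demand levels $1$ and $\rho$, for tolls in $\Gamma$, determine $P_\rho$ on $\Gamma$ up to an additive constant. If $\hat\tau\in\Gamma$ and $P_\rho(\hat\tau)\le\inf_\Gamma P_\rho+\eta$, then $\rho\hat\tau\in\Gamma$ and*
$$F(q)\le\beta_\rho(F^*+\eta)\qquad\text{for all }q\in S(\rho\hat\tau,1).$$

*Proof* The set $\Gamma$ is convex and contains $0$, so the first claim follows from (2.1). The upper bound in Theorem 2.1 gives $\inf_\Gamma P_\rho\le F^*$, and the lower bound at $\hat\tau$ completes the proof. □

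By (2.3),
$$P_\rho(\tau)=\min_{q\in Q}\Big\{G(q)+\frac1{1-\rho}\big(f(q,\tau,\rho)-\varphi(\tau,\rho)\big)\Big\}.$$
This has the form of the penalized problem (3.7) of Dempe and Zemkoho (2012), with $\mu=1/(1-\rho)$. Its minimizers are the equilibria at full demand under the toll $\rho\tau$, so the road users themselves carry out the penalized minimization.

The reduction in demand need not be exactly proportional.

**Corollary 2.2** (Uneven reduction of the demand) *Let $U=0$, let $\Gamma\subseteq\mathbb R^k_+$ be compact, and let $R^*$ be the revenue at an optimal solution of* (1.4). *Let $\psi(\tau)$ be the optimal value of the assignment problem for a demand $d'$ with $\rho'd\le d'\le\rho d$, where $0<\rho'\le\rho<1$. If $\hat\tau$ minimizes $\varphi(\rho\tau,1)-\psi(\tau)$ over $\Gamma$, then*
$$F(q)\le\beta_\rho\Big(F^*+\frac{\rho-\rho'}{1-\rho}(F^*+R^*)\Big)\qquad\text{for all }q\in S(\rho\hat\tau,1).$$

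*Proof* Costs and tolls are nonnegative, so $\varphi(\tau,\rho')\le\psi(\tau)\le\varphi(\tau,\rho)$. By Theorem 2.1, the minimum is at least $(1-\rho)F(q)/\beta_\rho$. By (2.5) with $\lambda=\rho'$, it is at most $(1-\rho')F^*+(\rho-\rho')R^*$. □

To first order in $1-\rho$, no other use of the same observations improves on Corollary 2.1.

**Theorem 2.2** (The constant $p/2$ is best possible) *Let $p>0$, $0<c<p/2$ and $N\in\mathbb N$. For every $\rho$ close enough to $1$, there are $N$ instances satisfying* (1.1), *with $U=0$ and a common three-link network, O-D matrix and toll set $\Gamma=[0,1]$, such that:*

(i) *for every toll, all instances have the same equilibrium link flows at levels $1$ and $\rho$;*

(ii) *no toll is $(1+c(1-\rho))$-optimal in more than one instance.*

*Proof* The tolled link $0$ is parallel to the path formed by links $1$ and $2$. One O-D pair, with demand $1$, chooses between these two routes. A second pair, with demand $1/n$, uses link $2$ only. If $y$ is the flow on link $1$, the link flows at level $\lambda$ are $\lambda-y$, $y$ and $y+\lambda/n$.

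Start from the costs
$$t_0(u)=u^p,\qquad t_1(u)=5/n,\qquad t_2(u)=b(nu)^p.$$
The total travel time $T(y)$ at full demand is strictly convex. Choose $b$ so that its minimizer is $\bar y=1/n^2$, that is,
$$(p+1)(1-\bar y)^p=5/n+(p+1)b(1+1/n)^p .$$
The flow $\bar y$ is induced by the toll $5p/((p+1)n)$. As $n\to\infty$, we have $b\to1$ and $T(\bar y)\to1$, while $t_0'(1-\bar y)$ and $t_2'(\bar y+1/n)/n$ both tend to $p$. Fix $s\in(2c,p)$. Then fix $n\ge6$ so large that these two quantities exceed $s$ and $s>2cT(\bar y)$.

Put $\delta=1-\rho$ and $y_j=\bar y+2j\delta$ for $j=1,\dots,N$. For instance $j$, let
$$g(y)=s\min\{\delta,(y-y_j)_+\},\qquad e(y)=\sum_{i=1}^n\big(s\delta-g(y+i\delta/n)\big),$$
and use the costs
$$t_0(u)+g(1-u),\qquad t_1(u)+g(u)-e(u),\qquad t_2(u)+e(u-1/n).$$

We check that these are admissible for small $\delta$. The functions $g$ and $e$ vary only on $I_j=(y_j-\delta,y_j+\delta)$. On links $0$ and $2$ we have added nonnegative nonincreasing functions, which preserves (1.1). Their slopes are at least $-s$ and $-ns$, respectively, so the costs remain nondecreasing. The cost of link $1$ is nondecreasing and at least $5/n-ns\delta\ge4/n$. Its slope is at most $(n+1)s$ and vanishes for $u\ge2/n^2$. Thus $u$ times the slope is at most $4p/n$, and (1.1) holds.

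Equilibria depend only on the cost difference between the two routes. At level $1$, this difference has changed by $g(y)-e(y)+e(y)-g(y)=0$. At level $\rho$, it has changed by
$$g(y)-e(y)+e(y-\delta/n)-g(y+\delta),$$
which is zero by telescoping. This proves (i). The difference is strictly increasing in $y$, so equilibria are unique.

At full demand, the total travel time in instance $j$ is $T(y)+g(y)+e(y)/n$. For $y\notin I_j$ it equals $T(y)+s\delta\ge T(\bar y)+s\delta$. At $y_j$, which is induced by a toll in $\Gamma$ when $\delta$ is small, it is at most $T(\bar y)+s\delta/2+O(\delta^2)$. The ratio of these two bounds exceeds $1+c\delta$ for small $\delta$. Since the intervals $I_j$ are disjoint, (ii) follows. □

As $N$ is arbitrary, randomization does not help. Fixing one admissible $\rho$ also shows that counts at full demand alone leave a constant relative error.

## 3 Optimality conditions

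Let $N_\Gamma$ denote the normal cone of convex analysis. We call $\bar\tau$ a *locally optimal toll* if it is a local minimizer over $\Gamma$ of $J(\tau)=\min\{F(q)\mid q\in S(\tau,1)\}$.

**Theorem 3.1** (Optimality conditions in terms of counts)

(i) *If $\tau$ is a local minimizer of $P_\rho$ over $\Gamma$, then for every $x\in X(\rho\tau,1)$ there is $x'\in X(\tau,\rho)$ with*
$$x'-x\in N_\Gamma(\tau).\tag{3.1}$$

(ii) *If $\bar\tau$ is a locally optimal toll, then for $\rho$ close to $1$ there are $\tau_\rho\in\Gamma$, with $\tau_\rho\to\bar\tau$ as $\rho\uparrow1$, such that for every $x\in X(\rho\tau_\rho,1)$ some $x'\in X(\tau_\rho,\rho)$ satisfies*
$$\frac{\rho}{1-\rho}(x'-x)+\bar\tau-\tau_\rho\in N_\Gamma(\tau_\rho).\tag{3.2}$$

*Proof* (i) Write $x=Eq$ with $q\in S(\rho\tau,1)$. The convex function $\sigma\mapsto f(q,\rho\sigma,1)-\varphi(\sigma,\rho)$ majorizes $(1-\rho)P_\rho$ and agrees with it at $\tau$. Hence $\tau$ minimizes it over $\Gamma$, and (2.1) gives (3.1).

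(ii) Suppose $\bar\tau$ minimizes $J$ among the points of $\Gamma$ within distance $2r$. Let $\tau_\rho$ minimize $P_\rho+\frac12\|\cdot-\bar\tau\|^2$ among those within distance $r$. For $\rho$ close to $1$ we have $\|\rho\tau_\rho-\bar\tau\|\le2r$, so Theorem 2.1 gives
$$\beta_\rho^{-1}J(\bar\tau)+\tfrac12\|\tau_\rho-\bar\tau\|^2\le P_\rho(\tau_\rho)+\tfrac12\|\tau_\rho-\bar\tau\|^2\le P_\rho(\bar\tau)\le J(\bar\tau).$$
Thus $\tau_\rho\to\bar\tau$, and the distance constraint is eventually inactive. The argument of (i), with the quadratic term added, yields (3.2). □

**Corollary 3.1** (The equal response rule) *Let $\bar\tau$ be a locally optimal toll. Assume that the actual counts $y(\tau,\lambda)=\lambda X(\tau,\lambda)$ are single-valued and continuously differentiable near $(\bar\tau,1)$. Then, at this point,*
$$y+(\nabla_\tau y)\bar\tau-\frac{\partial y}{\partial\lambda}\in N_\Gamma(\bar\tau).\tag{3.3}$$

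*Proof* In (3.2) we have $\rho(x'-x)=y(\tau_\rho,\rho)-\rho\,y(\rho\tau_\rho,1)$. Divide by $1-\rho$ and let $\rho\uparrow1$, using that $N_\Gamma$ has a closed graph. □

At an interior optimum, (3.3) implies that **the revenue of each station responds equally to a one percent rise in all tolls and to a one percent rise in the population**. The rule resembles that of Ramsey (1927) for commodity taxes.

As a check, consider two parallel links, the first of them tolled, and an inverse demand $D((v_1+v_2)/\lambda)$ with slope $-s$. Along the direction $\dot\lambda=1$, $\dot\tau=-\tau$, the rule states that $\dot v_1=v_1$. Differentiating the equilibrium equations gives $t_1'v_1-\tau=t_2'\dot v_2=-s(\dot v_2-v_2)$. Hence
$$\tau=v_1t_1'-v_2t_2'\,\frac{s}{t_2'+s},$$
which is the classical two-route second best toll (Verhoef et al. 1996).

Condition (3.1) suggests a procedure without step sizes. Starting from $\tau^0=0$, repeat the following steps.

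1. At full demand, charge $\rho\tau^n$. Record the counts $x^n=Eq^n$ of the resulting equilibrium $q^n$.
2. Take $\tau^{n+1}$ to be a maximizer over $\Gamma$ of $\chi_n(\tau)=\varphi(\tau,\rho)-\rho\tau^\top x^n$.

For $\Gamma=\mathbb R^k_+$, Step 2 asks for tolls that hold the counts at level $\rho$ to at most $\rho x^n$ and vanish where there is slack. This is the traffic restraint problem that Yang et al. (2010) solve from counts. We assume here that it is solved exactly. The procedure is an instance of the DC algorithm (Pham Dinh and Le Thi 1997), and part (ii) below adapts the Bregman proximal argument of Chen and Teboulle (1993).

**Theorem 3.2** (Convergence of the trial-and-error procedure)

(i) *If $\Gamma$ is compact, then $P_\rho(\tau^n)$ is nonincreasing and $F(q^n)\le\beta_\rho F(q^0)$ for all $n$. Every cluster point $(\tau,x)$ of $(\tau^n,x^n)$ has $x\in X(\rho\tau,1)$ and satisfies* (3.1) *for some $x'\in X(\tau,\rho)$.*

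(ii) *If $E=\Delta$, $\Gamma=\mathbb R^m_+$, the costs $t_a$ are convex and $U$ is given by* (1.2), *then the procedure is well defined and*
$$F(q^n)\le\frac{\beta_\rho}{1-\rho^n}\min_QF\qquad(n\ge1).$$

*Proof* (i) We have $(1-\rho)P_\rho(\tau)\le f(q^n,0,1)-\chi_n(\tau)$, with equality at $\tau^n$. Hence
$$0\le\max_\Gamma\chi_n-\chi_n(\tau^n)\le(1-\rho)\big(P_\rho(\tau^n)-P_\rho(\tau^{n+1})\big).$$
So $P_\rho(\tau^n)$ is nonincreasing, and the bound on $F(q^n)$ follows from Theorem 2.1. The right-hand side tends to zero. At a cluster point, $\tau$ therefore maximizes $\sigma\mapsto\varphi(\sigma,\rho)-\rho\sigma^\top x$ over $\Gamma$, which is (3.1). The inclusion $x\in X(\rho\tau,1)$ holds because $X$ has a closed graph.

(ii) Let $v^n=\Delta q^n$ and $W(v)=B(v)-B(\rho v)/\rho$. Its gradient $t(v)-t(\rho v)$ is nonnegative, and $W$ is convex because each $t_a$ is convex and nondecreasing. Moreover,
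$$f(q,\rho\tau^n,1)=\rho^{-1}f(q,\rho\tau^n,\rho)+W(\Delta q).\tag{3.4}$$
Linearizing $W$ at $v^n$ shows that $q^n\in S(\sigma^n,\rho)$ for $\sigma^n=\rho\tau^n+\nabla W(v^n)\ge0$.

We have $\chi_n(\tau)\le f(q^n,0,\rho)$, with equality exactly when $q^n\in S(\tau,\rho)$. Thus Step 2 has a solution, and $q^n\in S(\tau^{n+1},\rho)$. By (2.4), $G(q^{n+1})\le P_\rho(\tau^{n+1})\le G(q^n)$. Logit equilibria have positive route flows, and $U$ is differentiable there. Comparing the optimality conditions for $\sigma^n$ and $\tau^{n+1}$ at $q^n$ shows that $(\tau^{n+1}-\sigma^n)^\top\Delta q$ is constant on $Q$.

Let $q^*$ minimize $F$ over $Q$, and put $D_n=f(q^*,\sigma^n,\rho)-f(q^n,\sigma^n,\rho)\ge0$. By (3.4) and convexity of $W$,
$$D_n/\rho\le f(q^*,\rho\tau^n,1)-f(q^n,\rho\tau^n,1).\tag{3.5}$$
Since $f(\cdot,\tau^{n+1},\rho)$ and $f(\cdot,\sigma^n,\rho)$ differ by a constant and are minimized at $q^n$,
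$$D_n\ge f(q^*,\tau^{n+1},\rho)-f(q^{n+1},\tau^{n+1},\rho).$$
Combining this with (3.5) at $n+1$ and with (2.3), we obtain
$$(1-\rho)\big(G(q^{n+1})-G(q^*)\big)\le D_n-D_{n+1}/\rho .$$
Multiply by $\rho^{-n}$ and sum over $0\le n<N$. As $G(q^n)$ is nonincreasing,
$$\rho(\rho^{-N}-1)\big(G(q^N)-G(q^*)\big)\le D_0.$$
By (3.5), $D_0\le\rho f(q^*,0,1)\le\rho F(q^*)$. The claim now follows from (2.2). □

The rate in (ii) depends neither on the network nor on the dispersion parameter $\vartheta$.

## 4 Global solution without estimation of the O-D matrix

We now count individual experiments. In this section $\varepsilon\in(0,1]$ and, for the upper bounds,
$$\rho=1-\frac{\varepsilon}{4(p+1)},\qquad\text{so that}\qquad\beta_\rho\le\frac1{1-\varepsilon/4}\le1+\frac\varepsilon3.\tag{4.1}$$
Since $(1+\varepsilon/3)(1+\varepsilon/2)\le1+\varepsilon$, it suffices to minimize $P_\rho$ to within $\varepsilon F^*/2$.

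Let $\Gamma=\prod_{i=1}^k[0,\kappa_i]$ with $\kappa_i>0$. Assume that the authority knows $p$ and numbers $L>0$, $K\ge1$ such that
$$\kappa_i(Eq)_i\le L\le KF^*\qquad(q\in Q,\ i=1,\dots,k).\tag{4.2}$$
Thus $L$ bounds the revenue of any one station. After rescaling tolls, counts and costs, we may assume $\Gamma=[0,1]^k$, $EQ\subseteq[0,1]^k$ and $F^*\ge1/K$.

Write $H=(1-\rho)P_\rho=g_1-g_2$, where $g_1(\tau)=-\varphi(\tau,\rho)$ and $g_2(\tau)=-\varphi(\rho\tau,1)$. Both functions are convex. Their subgradients lie in $[-1,0]^k$, and one experiment returns one subgradient. Following Hiriart-Urruty (1991), see also Sun and Sun (2021), we smooth the two terms separately:
$$M_i(z)=\min_{\tau\in\Gamma}\big\{g_i(\tau)+\tfrac12\|\tau-z\|^2\big\},\qquad M=M_1-M_2 .$$
Let $\pi_i(z)$ be the minimizer in the definition of $M_i(z)$.

**Lemma 4.1** (A smooth unconstrained model) *The gradient $\nabla M=\pi_2-\pi_1$ is $2$-Lipschitz, and $H(\pi_1(z))\le M(z)$ for all $z$. Moreover, $\min_{\mathbb R^k}M=\min_\Gamma H$, and this minimum is attained in $[-1,1]^k$.*

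*Proof* It is standard that $\nabla M_i(z)=z-\pi_i(z)$ and that $\pi_i$ is nonexpansive. Inserting each minimizer in the other problem gives $H(\pi_1(z))\le M(z)\le H(\pi_2(z))$. If $\tau$ minimizes $H$ over $\Gamma$ and $s\in\partial g_2(\tau)$, then $z=\tau+s$ lies in $[-1,1]^k$ and $\pi_2(z)=\tau$. □

**Lemma 4.2** (Proximal points from counts) *For $z\in[-1,1]^k$ and $\eta\in(0,1)$, a point of $\Gamma$ within distance $\eta$ of $\pi_i(z)$ can be found with $O(k\log(2k/\eta))$ experiments.*

*Proof* We use the center of gravity method, with an output rule that needs no function values. Let $C_0=\Gamma$. At the centroid $\tau^j$ of $C_{j-1}$, one experiment gives a subgradient $s^j\in[-2,2]^k$ of $g_i+\frac12\|\cdot-z\|^2$. If $s^j=0$, we are done. Otherwise put
$$C_j=\{\tau\in C_{j-1}\mid (s^j)^\top(\tau^j-\tau)\ge0\}.$$
A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum 1960). So after $N=O(k\log(2k/\eta))$ steps, $\operatorname{vol}C_N<\gamma^k$, where $\gamma=\eta^2/(8k)$.

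By strong convexity, $\pi_i(z)$ satisfies
$$(s^j)^\top(\tau^j-\tau)\ge\|\tau^j-\tau\|^2,\qquad j=1,\dots,N.$$
Return any $\hat\tau\in\Gamma$ satisfying these inequalities. Suppose that $\|\hat\tau-\pi_i(z)\|>\eta$, and let $\sigma$ be the midpoint of the two points. Averaging their inequalities gives $(s^j)^\top(\tau^j-\sigma)>\eta^2/4=2k\gamma$ for all $j$. Then $C_N$ contains $\sigma+\gamma(\Gamma-\sigma)$, which has volume $\gamma^k$. This is a contradiction. □

**Theorem 4.1** (Globally near-optimal second best tolls from counts) *Let $\Gamma=\prod_i[0,\kappa_i]$, and let $p$, $L$ and $K$ in* (1.1) *and* (4.2) *be known. Put $A=\sqrt{(p+1)K}/\varepsilon$. A deterministic procedure returns a $(1+\varepsilon)$-optimal toll after at most*
$$c_k\,A^{\max\{k,2\}}\log^3(2A)$$
*experiments, where $c_k$ depends only on $k$. It uses only tolls in $\Gamma$ and the two demand levels $1$ and $\rho$ of* (4.1).

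*Proof* Let $n$ be the least integer with $4^n\ge64kA^2$. By Lemma 4.2, $O(kn)$ experiments give $\nabla M(z)$ to within $4^{-n}$ at any $z\in[-1,1]^k$. We recover values of $M$ by integrating along a tree.

Let $Z_j=2^{-j}\mathbb Z^k\cap[-1,1]^k$ for $0\le j\le n$, and let $Z_{-1}=\{0\}$. Join each point of $Z_j$ to a nearest point of $Z_{j-1}$. The segment has length at most $\sqrt k\,2^{-j}$. Estimate the increment of $M$ along it by a Riemann sum with $(n+1)4^{n-j}$ equally spaced nodes. By Lemma 4.1, the error is at most
$$\frac{k4^{-n}}{n+1}+\sqrt k\,2^{-j}4^{-n}.$$
Summing over $j$, we know $M(z)-M(0)$ to within $3k4^{-n}$ for every $z\in Z_n$.

Let $\hat z\in Z_n$ have the smallest estimate. The gradient of $M$ vanishes at a global minimizer in $[-1,1]^k$, so some point of $Z_n$ has value at most $\min M+k4^{-n}$. Hence $M(\hat z)\le\min M+7k4^{-n}$. Compute $\hat\tau\in\Gamma$ within distance $4^{-n}/2$ of $\pi_1(\hat z)$. Since $H$ is $2\sqrt k$-Lipschitz, Lemma 4.1 gives
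$$P_\rho(\hat\tau)-\min_\Gamma P_\rho\le\frac{8k4^{-n}}{1-\rho}\le\frac{\varepsilon}{2K}\le\frac\varepsilon2F^*.$$
By Corollary 2.1, the toll $\rho\hat\tau$ is $(1+\varepsilon)$-optimal. The number of gradient estimates is at most
$$\sum_{j=0}^n(3\cdot2^j)^k(n+1)4^{n-j}\le3^k(n+1)^2\,2^{n\max\{k,2\}},$$
and $2^n\le16\sqrt k\,A$. □

For $k\ge2$, the dependence on $\varepsilon$ is optimal up to the logarithms, even for an authority that can measure its objective directly.

**Theorem 4.2** (Lower bound on the number of experiments) *Let $\varepsilon\le1/(40k)$. Consider a possibly randomized procedure that may choose any demand levels in $(0,1]$ and is told all link flows and the total travel time in each experiment. Suppose it uses at most $N$ experiments and returns a $(1+\varepsilon)$-optimal toll with probability at least $1/2$ on every instance with $U=0$, $p=1$, $\Gamma=[0,3]^k$, $L=3$ and $K=1$. Then*
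$$N+1\ge\tfrac12(320k\varepsilon)^{-k}.$$

*Proof* Put $r=40k\varepsilon\le1$ and $\ell(u)=9-1/\max\{u,1/4\}$. We define an instance for each $\xi\in[1/4,1/2]^k$.

For $j=1,\dots,k$, an O-D pair with demand $1$ has two disjoint routes. Each begins with a link of zero cost. The first continues along $a_j,a_j'$ and the second along $b_j,b_j'$. The link $a_j'$ is tolled. Set
$$t_{a_j}(u)=1+(u-\xi_j)_+,\qquad t_{b_j}(u)=1+(u-1+\xi_j)_+ .$$
On $[0,1]$ set $t_{a_j'}=\ell-t_{a_j}$ and $t_{b_j'}=\ell-t_{b_j}$, and extend these by constants. They are nondecreasing and at least $4$, and they satisfy $u\,t'(u)\le4$.

One further pair, with demand $1$, chooses between a direct link of cost $r+2ku$ and a detour through $a_1,b_1,\dots,a_k,b_k$, joined by links of zero cost. These connectors give pair $j$ one more route, through $a_j,b_j,b_j'$, which is strictly dominated. All costs satisfy (1.1) with $p=1$, and (4.2) holds with $L=3$ and $K=1$.

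Call the instance with the detour closed the reference instance. Its equilibria and their total travel times do not depend on $\xi$. Let $y_j$ be the flow on $a_j'$ in a reference equilibrium at level $\lambda$. At this flow, the detour costs at least $2k+\|y-\xi\|_1-k(1-\lambda)$, and the direct link costs $2k+r-2k(1-\lambda)$. So if $\|y-\xi\|_1>r$, the reference equilibrium is also an equilibrium of instance $\xi$, with the same total travel time.

We have $u\ell(u)\ge9u-1$, with equality for $u\ge1/4$. At full demand, every reference equilibrium therefore costs at least $7k+(r+2k)=9k+r$.

In instance $\xi$, take the tolls $\tau_j=\ell(1-\xi_j)-\ell(\xi_j)\in[0,3]$. Split pair $j$ as $(\xi_j,1-\xi_j)$ and send $r/(4k)$ along the detour. The detour flow adds $r/(4k)$ to both routes of pair $j$, and both routes of the last pair cost $2k+r/2$. This is an equilibrium, and its total travel time is $9k+3r/4$. The ratio $(9k+r)/(9k+3r/4)$ exceeds $1+\varepsilon$.

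Now fix the random choices of the procedure and answer its experiments by reference equilibria. Together with a reference equilibrium for the returned toll, this gives at most $N+1$ vectors $y$. The procedure fails on every $\xi$ at $\ell_1$-distance more than $r$ from all of them. For uniformly distributed $\xi$, it thus succeeds with probability at most $(N+1)(8r)^k$. □

The exponential dependence on the number of tolls disappears when all links can be priced freely.

**Theorem 4.3** (First best tolls from polynomially many experiments) *Let $U=0$ and $E=\Delta$, and let the costs be polynomials of degree at most $p$ with nonnegative coefficients. Assume that $p$ and numbers $\bar v,\bar t,K>0$ are known such that all link flows are at most $\bar v$, all $t_a(\bar v)\le\bar t$, and $\bar v\bar t\le K\min_QF$. If experiments may use tolls of any size and sign, then a number of experiments polynomial in $m$, $p$, $K$ and $1/\varepsilon$, at levels $1$ and $\rho$, yields a nonnegative toll all of whose equilibria cost at most $(1+\varepsilon)\min_QF$.*

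*Proof* Rescale so that $\bar v=\bar t=1$, and regard $G$ as a function of $v\in[0,1]^m$. It is a separable polynomial with nonnegative coefficients, hence convex and nondecreasing. Its values are at most $m$, its first derivatives at most $p+1$, and its second derivatives at most $p(p+1)$. Below, $\eta\in(0,1)$ denotes an accuracy, and each step takes a number of experiments polynomial in $m,p,K,1/\varepsilon,1/\eta$.

*Step 1: linear minimization over the unknown set $V$.* Since $0\le B\le m$ on $V$, one experiment with toll $mc/\eta$ at full demand returns a point of $V$ that minimizes $c^\top v$ to within $\eta$.

*Step 2: directional derivatives of $G$.* For $v\in V$ and $\lambda\in\{\rho,1\}$,
$$B(\lambda v)=\max_{\tau\in[-1,1]^m}\{\varphi(\tau,\lambda)-\lambda\tau^\top v\},$$
with the maximum attained at $\tau=-t(\lambda v)$. By (2.1), projected supergradient ascent with averaging finds an $\eta$-maximizer $\tau$ in $O(m^2/\eta^2)$ experiments. The difference $\varphi(\tau,\lambda)-\varphi(0,\lambda)$ is the integral of a monotone function with values in $[-m,m]$, so $O(m/\eta)$ further experiments give it to within $\eta$. Thus $G$ can be evaluated at known points of $V$, up to one fixed additive constant, to any inverse polynomial accuracy. Forward differences then give $\nabla G(v)^\top(v'-v)$ for known $v,v'\in V$.

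*Step 3: a spanning set.* This step is in the spirit of the barycentric spanners of Awerbuch and Kleinberg (2008). Start from an observed flow $v^0$. Given $v^0,\dots,v^r\in V$, put
$$\Sigma=\eta^2I+\sum_{i=1}^r(v^i-v^0)(v^i-v^0)^\top .$$
Apply Step 1 to $\pm u$ for each column $u$ of $\Sigma^{-1/2}$. If a returned point $v$ has $|u^\top(v-v^0)|>1$, append it and repeat. Each addition at least doubles $\det\Sigma$. Hence $2^r\eta^{2m}\le(1+rm)^m$, and $r=O(m\log(2m/\eta))$. At termination,
$$\|\Sigma^{-1/2}(v'-v^0)\|\le2\sqrt m\qquad\text{for all }v'\in V.$$

*Step 4: minimization of $G$.* At a known $v\in V$, use Step 2 to estimate each $\nabla G(v)^\top(v^i-v^0)$ to within $\eta$. Choose any $c\in[0,p+1]^m$ that reproduces these estimates to within $\eta$. One such vector is $\nabla G(v)$. The error $e=c-\nabla G(v)$ satisfies $e^\top\Sigma e\le\eta^2(m(p+1)^2+4r)$. By Step 3 and the Cauchy–Schwarz inequality, Step 1 applied to $c$ returns a point $v'$ that minimizes $\nabla G(v)^\top v'$ over $V$ to within
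$$\eta'=\eta+4\eta\sqrt{m\big(m(p+1)^2+4r\big)}.$$
The Frank–Wolfe update $v^+=v+\gamma(v'-v)$, with $0<\gamma<1$, then satisfies
$$G(v^+)-\min_VG\le(1-\gamma)\big(G(v)-\min_VG\big)+\gamma\eta'+\tfrac12\gamma^2mp(p+1).$$
After $n$ updates, the error is at most $(1-\gamma)^nm+\eta'+\frac12\gamma mp(p+1)$. Taking $n$, $1/\gamma$ and $1/\eta$ polynomially large, we obtain $\hat v\in V$ with $G(\hat v)\le\min_VG+\varepsilon/(6K)$.

*Step 5: the toll.* Let $\kappa=6Km(p+1)/\varepsilon$. By the minimax theorem,
$$\max_{\tau\in[0,\kappa]^m}\{\varphi(\tau,\rho)-\rho\tau^\top\hat v\}=\min_{v\in V}\{B(\rho v)+\rho\kappa\|(v-\hat v)_+\|_1\}.$$
Let $\tilde v$ attain the minimum. Comparison with $\hat v$ gives $\|(\tilde v-\hat v)_+\|_1\le m/\kappa$, so $G(\tilde v)\le G(\hat v)+\varepsilon/(6K)$. Supergradient ascent finds an $\eta$-maximizer $\hat\tau$ of the left-hand side. Then
$$\varphi(\hat\tau,\rho)\ge B(\rho\tilde v)+\rho\hat\tau^\top\tilde v-\eta,\qquad \varphi(\rho\hat\tau,1)\le B(\tilde v)+\rho\hat\tau^\top\tilde v .$$
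Hence $P_\rho(\hat\tau)\le G(\tilde v)+\eta/(1-\rho)$. For $\eta\le(1-\rho)\varepsilon/(6K)$, inequality (2.2) gives $P_\rho(\hat\tau)\le(1+\varepsilon/2)\min_QF$. By Theorem 2.1 and (4.1), the toll $\rho\hat\tau$ has the required property. □

On an acyclic network with a known topological order, the experiments need no subsidies. One adds to each link toll a large multiple of the difference between the ranks of its end nodes, which changes the price of all routes of an O-D pair equally. In particular, Theorem 4.3 applies with nonnegative tolls to parallel links, where Barman et al. (2015) proved that one demand level is insufficient.

## 5 Final remarks

The results concern the social cost $F$; the revenue and ratio objectives of Dempe and Zemkoho (2012) have not been treated. Their route capacities were also omitted. Theorems 2.1, 3.1 and 4.1 use only that $Q$ is a compact convex set of nonnegative flows, so they cover such capacities if these are scaled together with the demand. This can always be arranged when experiments are replaced by traffic assignments in a known model.

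The common value of time need not be known in order to apply Corollary 2.1 or the rule (3.3). Unobserved differences between users' values of time are a real obstacle, because (2.1) would then involve weighted counts.

We have assumed exact equilibrium counts. Counting errors enter the derivatives of $P_\rho$ with a factor $\rho/(1-\rho)$, so in practice $\rho$ must balance noise against the bias $\beta_\rho-1$. The best balance is left open, as is the gap between the exponents in Theorems 4.1 and 4.2 for a single toll.
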